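# Exact convex polynomial programming of fixed degree reduces to semidefinite feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider systems made up of a semidefinite inequality and any number of inequalities $f_i(x)\le 0$, where the $f_i$ are polynomials of degree at most $d$ that are convex on the whole space. The degree $d$ is fixed and convexity is promised. No constraint qualification, nondegeneracy or sum-of-squares condition is assumed. We prove the following. (i) For rational data, exact feasibility reduces in polynomial time to the feasibility of a single semidefinite inequality. (ii) So does infeasibility. Every such system therefore has a semidefinite system of the alternative of polynomial size. (iii) Boundedness, attainment and optimality for a linear objective reduce in the same way. (iv) If the semidefinite inequality is absent, or has only $2\times2$ blocks, the reductions produce second-order cone systems.

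The main step is an algorithm which, for coefficients and a domain bounded by $2^{2^N}$, reaches accuracy $2^{-2^N}$ by solving exactly a number of conic programs polynomial in $N$ and the dimensions. It rests on the fact that a convex polynomial is nearly weighted homogeneous at all scales far from $O(n^2)$ exceptional ones. Ramana's exact dual then turns the whole run of the algorithm into one semidefinite system.

*Keywords:* Convex polynomials; Semidefinite programming; Second-order cone programming; Exact duality; Polynomial reductions

## 1. Introduction

### 1.1. Problem of interest

The subject of this paper is the convex polynomial program

$$\inf\ c^{\mathrm T}x\quad\text{s.t.}\quad Q(x)\succeq0,\qquad f_i(x)\le0,\quad i=1,\dots,m. \tag{CP}$$

Here $x\in\mathbb R^n$, $Q$ is an affine symmetric matrix map, and each $f_i$ is a polynomial of degree at most $d$ that is convex on $\mathbb R^n$. A convex polynomial objective can be moved into the constraints.

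**Definition 1** (*Convex Polynomial Feasibility Problem*, $\mathrm{CPFP}_d$). Given the constraints of (CP) with rational coefficients, and the promise that the $f_i$ are convex, decide whether they have a real solution.

Without the $f_i$ this is the Semidefinite Feasibility Problem (SDFP). Ramana [15] called a problem *semidefinite reducible* if it has a polynomial reduction to SDFP. With his exact dual he showed that infeasibility, boundedness, attainment and optimality for semidefinite programs are semidefinite reducible. This leaves open how far the class reaches beyond problems that are semidefinite to begin with.

We show that it contains $\mathrm{CPFP}_d$ for every fixed $d$. Thus SDFP is complete for exact convex polynomial programming of any fixed degree.

### 1.2. On convex polynomial programming

Convex quadratic inequalities can be rewritten as semidefinite ones. From degree four on, convexity has no comparable algebraic description. It is NP-hard to recognize [2], and the Hessian of a convex polynomial need not be a sum of squares [3].

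Even approximate minimization of one convex polynomial over a polyhedron was shown to take polynomial time only recently, by Slot, Steurer and Wiedmer [18]. They list the complexity of the exact decision problem as unknown from degree four on. The general upper bound for $\mathrm{CPFP}_d$ is the existential theory of the reals, which Meiburg [14] has placed in the counting hierarchy. We know of no earlier reduction to SDFP for systems of convex quartic inequalities.

### 1.3. Notation

The degree $d\ge2$ is fixed, and we take $n\ge2$ and $m\ge1$. The letter $C$ stands for constants, at least $1$, that depend only on $d$. The constants in $O(\cdot)$ and in all polynomial bounds also depend only on $d$.

We write $|x|$ for the Euclidean norm, $\|H\|$ for the largest absolute value of a coefficient of a polynomial $H$, and $\partial_w$ for the derivative in direction $w$. We put $G=\{x\mid Q(x)\succeq0\}$ and

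$$D_f(x,y)=f(x)-f(y)-\nabla f(y)^{\mathrm T}(x-y).$$

Given exponents $k_j\in\{2,\dots,d\}$, the *weight* of a monomial $z^\beta$ is $\sum_j\beta_j/k_j$.

A semidefinite system is *second-order* if it is block diagonal with blocks of order at most two. Convex quadratic inequalities, inequalities $|v|^k\le t$, and the convex hull of two compact sets so described all have second-order descriptions with auxiliary variables [5].

A *conic machine* is a real number machine [6], with unit-cost arithmetic and comparisons, that may also call an oracle. Given a semidefinite program with real data, the oracle returns some optimal solution or reports that there is none. In particular it extracts $k$th roots by second-order programs.

### 1.4. On the existing routes to semidefinite programs

*Representations.* If the Hessians are sums of squares, the constraints have small semidefinite representations (Helton and Nie [10], Lasserre [13]). No polynomial size representation is known for general convex polynomials. Some convex semialgebraic sets have no representation at all (Scheiderer [16]).

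*Hierarchies.* Sum-of-squares relaxations of convex programs become exact at a finite level under Slater and curvature conditions [9,13]. These results give no polynomial bound on the size of the exact relaxation.

*Sequential methods.* Newton's method, and its higher-order versions with semidefinite subproblems [1], converge superlinearly near a nondegenerate solution. Without nondegeneracy the rate may be only linear, which is too slow for exact questions.

**Example 2.** The system $x_1\ge\frac12$, $x_{j+1}\ge x_j^2$ ($j<n$), $x_n\le0$ is infeasible, yet it can be satisfied up to an error of $2^{-2^{n-1}}$. Exact decisions thus call for exponentially many correct bits. On the other hand, a Newton step for minimizing $(x-a)^4$ only multiplies the error by $2/3$.

### 1.5. The results

**Theorem 3** (Reduction Theorem). *Fix $d$. From the rational data of* (CP) *one can construct, in polynomial time on a Turing machine, two rational semidefinite systems $\mathcal Y$ and $\mathcal N$. If the $f_i$ are convex on $\mathbb R^n$, the following hold.*

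(i) (Feasibility) (CP) *is feasible if and only if $\mathcal Y$ is feasible.*

(ii) (Alternative) *Exactly one of* (CP) *and $\mathcal N$ is feasible.*

(iii) (Related questions) *Such a pair can also be constructed for each of these questions: whether a feasible* (CP) *is bounded, whether a feasible and bounded* (CP) *attains its optimum, and whether a given rational feasible point is optimal.*

(iv) (Cone preservation) *If $Q$ is absent or second-order, all these systems are second-order.*

The theorem is deduced from the following result, which involves no condition number.

**Theorem 4** (Approximation Theorem). *Fix $d$. Let $R=2^{2^N}$, and let* (CP) *be a feasible program with real data. Suppose that $|x|\le R$ on $G$ and that $\|f_i\|\le R$ for all $i$. Then a conic machine finds $x\in G$ with*

$$f_i(x)\le1/R\quad(i=1,\dots,m),\qquad c^{\mathrm T}x\le\operatorname{opt}(\mathrm{CP}),$$

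*in time polynomial in $n$, $m$, $N$ and the order of $Q$. Apart from $Q(x)\succeq0$, its oracle calls contain only blocks of order at most two.*

Sections 2 and 3 prove Theorem 4, and Section 4 proves Theorem 3.

## 2. Conic models of a convex polynomial

### 2.1. A brief sketch of the derivation

Let $x^*$ be an optimal solution. For each constraint $f$ we maintain a point $y$ and a scale $s$ with $D_f(x^*,y)\le s$.

At most scales, $f$ is very nearly the sum of a convex quadratic and a weighted homogeneous polynomial $g$ of higher order. The quadratic can be given to the oracle exactly. For $g$ we have only a conic estimate within a polynomial factor, and tangent planes. However, the centre of $g$ can be computed from $f$ alone, and it locates $x^*$ very accurately in the directions on which $g$ depends. The estimate for $g$ is also valid over a long range of scales at once.

Section 3 shows that polynomially many tangent planes either solve the problem or let some constraint pass through that whole range.

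Proposition 5(i) below is the engulfing property familiar from Bruna, Nagel and Wainger [7]. Weighted homogeneous principal parts of convex functions at a single point go back to Schulz [17]. We need a version that covers all scales, has controlled dependence on $n$, and does not require the point to be known.

*Standing assumptions.* In Sections 2 and 3 the hypotheses of Theorem 4 hold. We may assume $N\ge n+d$. Replace each $f_i$ by

$$f_i+\frac{|x|^2R^{-2}-2}{2R},$$

and put $\varepsilon=1/(2R)$. The point $x^*$, still optimal for the original program, now satisfies $f_i(x^*)\le-\varepsilon$. It suffices to find $x\in G$ with all $f_i(x)\le0$ and $c^{\mathrm T}x\le c^{\mathrm T}x^*$.

In this section $f$ is one of the new $f_i$ and $D=D_f$, so that $D(x,y)\ge|x-y|^2/(2R^3)$. Fix $s_0=R^{O(1)}\geq 1$ bounding $D$ on $G\times G$. A *state* is a pair $(y,s)$ with

$$y\in G,\qquad\varepsilon\le s\le s_0,\qquad D(x^*,y)\le s.$$

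The point $x^*$ appears only in the analysis.

### 2.2. Some useful facts about convex polynomials

**Proposition 5.** *The following hold.*

(i) $D(z,x)\le C\,(D(z,y)+D(x,y))$. *In particular* $D(y,x)\le CD(x,y)$.

(ii) *Each homogeneous component of $h\mapsto D(y+h,y)$ is bounded in absolute value by $CD(y+h,y)$. Hence $D(y+th,y)\le C|t|^dD(y+h,y)$ for $|t|\ge1$.*

(iii) $D(x,y)\le C_0\left(\tfrac12f(x)+\tfrac12f(y)-f(\tfrac{x+y}2)\right)$ *for a constant $C_0\ge1$.*

(iv) *If $\deg H\le d$ and $|H|\le1$ on $\Diamond=\mathrm{Conv}\{\pm e_j\}$, then $\|H\|\le C$.*

**Proof.** We use the equivalence of norms on polynomials of degree at most $d$ in at most $d$ variables.

For (i), the polynomial $p(\alpha,\beta)=D(y+\alpha(x-y)+\beta(z-y),y)$ lies between $0$ and $D(x,y)+D(z,y)$ on the standard triangle, and $D(z,x)$ is a fixed linear functional of $p$. For (ii), $D(y+th,y)$ lies between $0$ and $D(y+h,y)$ for $t\in[0,1]$.

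For (iii), put $\psi(t)=f(y+t(x-y))$. The two quantities are $\int_0^1(1-t)\psi''$ and $\frac12\int_0^1\min(t,1-t)\psi''$. Both are weighted $L^1$ norms of $\psi''\ge0$.

For (iv), restrict $H$ to the variables that occur in a given monomial. □

### 2.3. Rounding

**Lemma 6.** *There is a bound $K_0$, polynomial in $n$, with the following property. Given $|y|\le R^{O(1)}$, $s\in[\varepsilon,s_0]$ and a subspace $V$, one can compute in time polynomial in $n$ and $N$ a basis $B$ of $V$ such that $H(z)=D(y+Bz,y)/s$ satisfies*

$$H(\pm e_j)\le1\ \text{ for all }j,\qquad H(z)\le1\ \Rightarrow\ |z|\le K_0.$$

We call $B$ a *rounding* of $V$ at $(y,s)$.

**Proof.** Call a basis admissible if it has the first property. Start from an orthonormal basis scaled by $R^{-O(1)}$. Let $\Delta$ be the logarithm of the ratio between the largest absolute determinant of an admissible basis and the current one. Initially $\Delta=O(n2^N)$.

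Let $\Gamma(w)$ be the sum of the squared coefficients of $\partial_wH$. This is a positive definite quadratic form. Normalizing the column of $\Gamma^{-1}$ with the largest diagonal entry gives a unit vector $w$ with $\Gamma(w)\le n\lambda_{\min}(\Gamma)$. Define $t>0$ by

$$t^{-d}=(n+1)^d\,\Gamma(w)^{1/2}.$$

If $t\ge1$, integrating $\partial_wH$ gives $H(\pm tw)\le1$.

Suppose that $H(\Lambda w')\le1$, where $|w'|=1$ and $\Lambda>0$. By Proposition 5(ii) and convexity, $0\le H\le C$ on $\frac12\Diamond+[-\frac\Lambda2,\frac\Lambda2]w'$. Hence $|\partial_{w'}H|\le C/\Lambda$ on $\frac12\Diamond$, and so $\|\partial_{w'}H\|\le C/\Lambda$. Since $\Gamma(w)\le n\Gamma(w')$, we obtain

$$\Lambda\le n^{O(1)}t^d. \tag{1}$$

If $t<2\sqrt n$, we stop, and (1) gives the second property.

Otherwise choose $j$ with $|w_j|$ largest, and replace the $j$th basis vector by $tBw$. The basis stays admissible, and $\Delta$ falls by at least $\log(t/\sqrt n)\ge\log2$. By (1) and Hadamard's inequality, $\Delta\le O(n\log n)\log(t/\sqrt n)$. So $\Delta$ also falls by a fraction $1/O(n\log n)$ of its value, and the number of steps is polynomial. □

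### 2.4. Charts

**Definition 7.** A *chart* for a state $(y,s)$ consists of affine coordinates $x=a+Ez$ and exponents $k_1,\dots,k_n$ such that $H(z)=D(a+Ez,a)/s$ satisfies

$$D(a,y)\le2s,\qquad H(\pm e_j)\le1,\qquad H(z)\le1\Rightarrow|z|\le K_1. \tag{2}$$

Here $K_1$ is a polynomial in $n$, fixed in the next proof.

Split $z=(u,v)$, where $u$ holds the coordinates with $k_j=2$. Let $q(u)$ consist of the terms of $H$ that are quadratic in $u$ alone. Let $g(v)$ consist of the terms of weight one in $v$ alone. The *defect* of the chart is $\delta=\|H-q-g\|$.

**Proposition 8.** *There is a polynomial time procedure which, given a state, returns a chart or nothing. Moreover, there are a set $\Sigma$ of $O(n^2)$ real numbers, depending on $f$ and $x^*$ but not on the state, and a polynomial $\rho_0(n)$ with the following property. If $\log s$ is at distance $\rho\ge\rho_0$ from $\Sigma$, then a chart is returned, and*

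$$\delta\le e^{-\rho/C},\qquad|v(x^*)|\le e^{-\rho/C}.$$

The proof uses two claims. The first produces $\Sigma$.

**Claim 9.** *There is a set $\Sigma$ of $O(n^2)$ numbers, containing $\log\varepsilon$ and $\log s_0$, with the following property. Let $s\in[\varepsilon,s_0]$, and let $\log s$ be at distance $\rho>0$ from $\Sigma$. Then there are a basis $B$ and exponents $k_j$ for which $F(\alpha)=D(x^*+B\alpha,x^*)/s$ satisfies:*

(a) *$\|F\|\le C$, and the coefficients of weight different from one are at most $Ce^{-\rho/d!}$ in absolute value;*

(b) *$F(\alpha)\le1$ implies $|\alpha|\le e^{O(n\log n)}$.*

**Proof.** Let $D_2,\dots,D_d$ be the homogeneous components of $D(x^*+h,x^*)$, and put $\nu(h)=\max_k|D_k(h)|$. Let $\Theta(\tau)$ be the largest value of $\log|\det B|$ over bases whose vectors satisfy $\nu\le e^\tau$.

For any basis $B$, let $B(\tau)$ have the columns

$$b_j\cdot\min_k\bigl(e^\tau/|D_k(b_j)|\bigr)^{1/k},$$

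and put $\theta_B(\tau)=\log|\det B(\tau)|$. This function is concave and piecewise linear, with at most $nd$ breakpoints. Its slopes are multiples of $1/d!$ in $[n/d,n/2]$. Also $\Theta=\max_B\theta_B$.

By Proposition 5(ii) and John's theorem, each set $\{\nu\le e^\tau\}$ is within a factor $C\sqrt n$ of a centred ellipsoid. Any two centred ellipsoids have common conjugate axes. By Hadamard's inequality, for any two values of $\tau$ there is therefore one basis with $\theta_B\ge\Theta-c_0$ at both, where $c_0=O(n\log n)$.

For each multiple $\sigma$ of $1/d!$ in $[0,n]$, let $\tau_\sigma$ maximize $\Theta(\tau)-\sigma\tau$ on $[\log\varepsilon,\log s_0]$. These points are nonincreasing in $\sigma$, and $\tau_n,\tau_0$ are the two endpoints.

For consecutive values $\sigma>\sigma'$, take a basis $B$ as above for $\tau_\sigma$ and $\tau_{\sigma'}$. We assert that $\theta_B\ge\Theta-c_0$ on the whole interval between them. The right slope of $\theta_B$ at a point $\tau$ of this interval is either at least $\sigma$ or at most $\sigma'$. In the first case concavity gives

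$$\theta_B(\tau)\ge\theta_B(\tau_\sigma)+\sigma(\tau-\tau_\sigma)\ge\Theta(\tau_\sigma)+\sigma(\tau-\tau_\sigma)-c_0\ge\Theta(\tau)-c_0.$$

In the second case the same argument applies from $\tau_{\sigma'}$.

Let $\Sigma$ consist of the points $\tau_\sigma$ and the breakpoints of these $O(n)$ bases. Put $\tau=\log s$. Take $B(\tau)$ for the basis of the interval containing $\tau$, and let $k_j$ attain the minimum for column $j$. The same $k_j$ attain it throughout $[\tau-\rho,\tau+\rho]$. Hence, for $|t|\le\rho$,

$$0\le e^{-t}F(e^{t/k_1}\alpha_1,\dots,e^{t/k_n}\alpha_n)\le d\qquad(\alpha\in\Diamond).$$

Weights are multiples of $1/d!$, so Proposition 5(iv) at $t=0,\pm\rho$ gives (a).

If $F(\alpha)\le1$, then $\nu(B(\tau)\alpha/C)\le s$. Exchanging this vector for column $j$ shows that $|\alpha_j|\le Ce^{c_0}$. This is (b). □

For the rest of this subsection, a quantity is *moderate* if it is at most $2^{\mathrm{poly}(n)}$, and *negligible* if it is at most $2^{\mathrm{poly}(n)}e^{-\rho/C}$. These bounds will be enlarged only $O(d)$ times, and $\rho_0$ is chosen afterwards.

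In the coordinates $\alpha$, let $V_k=\mathrm{span}\{e_j\mid k_j=k\}$, and let $\pi_k$ be the coordinate projection onto $V_k$.

**Claim 10.** *For $\rho\ge\rho_0$ there is a polynomial $\Psi$, with all terms of weight one, such that $\|F-\Psi\|$ is negligible and the following hold.*

(a) *For unit vectors $u\in V_k$, $\Psi(u)$ is positive and $1/\Psi(u)$ is moderate.*

(b) *For $u\in V_k$, the derivative $\partial_u^{k-1}\Psi$ is a linear function of $\pi_k\alpha$.*

**Proof.** Let $\Psi^0$ be the part of $F$ of weight one. For a unit $u\in V_k$, Claim 9(b) gives a moderate $\Lambda$ with $F(\Lambda u)>1$. Hence $\Lambda^k\Psi^0(u)\ge\frac12$. This is (a) for $\Psi^0$. Applied to $\pm u$, it also shows that $V_k=0$ for odd $k$.

The polynomial $\partial_u^{k-1}\Psi^0$ has weight $1/k$. It is thus a linear function of $\pi_k\alpha$, plus a polynomial $p_u$ in the variables with $k_j>k$. All terms of $p_u$ have degree at least two.

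For $|\alpha|,|h|\le1$ consider

$$\psi(t)=\Psi^0(\alpha+h+tu)+\Psi^0(\alpha-h+tu)-2\Psi^0(\alpha+tu).$$

This polynomial has degree at most $k-1$ and coefficients of size $n^{O(1)}$. Its coefficient of $t^{k-1}$ is the corresponding second difference of $p_u/(k-1)!$.

Since $F$ is convex, $\psi(t)\ge-\delta_1|t|^d$ for $|t|\ge1$, where $\delta_1=n^{O(1)}e^{-\rho/d!}$. Evaluate at $t=\pm\delta_1^{-1/d}$. As $k-1$ is odd, the coefficient of $t^{k-1}$ has absolute value at most $n^{O(1)}\delta_1^{1/d}$.

So all these second differences are negligible, and hence so is $\|p_u\|$, uniformly in $u$. This means that the terms of $\Psi^0$ with exactly $k-1$ factors from $V_k$ have negligible coefficients. Deleting them, for every $k$, gives $\Psi$. The restrictions to the spaces $V_k$ are unchanged. □

For $k=2$, part (b) says that $\Psi$ is a quadratic form on $V_2$ plus a polynomial in the other variables.

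**Proof of Proposition 8.** Compute a rounding $B_y$ of $\mathbb R^n$ at $(y,s)$, and put $F_y(h)=D(y+B_yh,y)/s$.

By Proposition 5(i), Lemma 6 and Claim 9(b), the coordinates $h$ and $\alpha$ are related by $\alpha=Ah+\alpha_0$, where $A$, $A^{-1}$ and $\alpha_0$ have moderate norm. Under this change, $F_y$ and $F$ differ by an affine function.

*The exact procedure.* Put $X_d=Y_2=\mathbb R^n$, and compute

$$X_{k-1}=\{w\in X_k\mid\partial_w\partial_u^{k-1}F_y(0)=0\ \ \forall u\in X_k\},\qquad k=d,\dots,3.$$

Then, for $k=2,\dots,d$, compute

$$\tilde V_k=X_k\cap Y_k,\qquad Y_{k+1}=\{w\in Y_k\mid\partial_w\partial_u^{k-1}F_y(0)=0\ \ \forall u\in\tilde V_k\}.$$

Finally solve, for $h\in Y_3$, the linear equations

$$\partial_u^{k-1}F_y(0)+\partial_h\partial_u^{k-1}F_y(0)=0\qquad(u\in\tilde V_k,\ k\ge3),$$

and put $a=y+B_yh$. A condition for all $u$ means that the coefficients of a form in $u$ vanish.

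Suppose first that $F=\Psi$, and use the coordinates $\alpha$. A derivative along $V_j$ lowers the weight by $1/j$. So for $u,w\in\bigoplus_{j\le k}V_j$, the derivative $\partial_w\partial_u^{k-1}\Psi$ is a constant that depends only on $\pi_ku$ and $\pi_kw$. For $u=\pi_kw$ it equals $k!\,\Psi(\pi_kw)$. With Claim 10, this gives by induction

$$X_k=\bigoplus_{j\le k}V_j,\qquad Y_k=\bigoplus_{j\ge k}V_j,\qquad\tilde V_k=V_k.$$

It also shows that $a$ has coordinates $\pi_2\alpha_0$. By Claim 10(a), the nonzero singular values of all the linear maps involved lie in $[1/M,M]$, for a moderate $M$ known in advance.

*The actual procedure.* Represent subspaces by orthonormal bases. Compute each kernel by Gram–Schmidt orthogonalization of the rows of the matrix, always taking the row with the largest residual. Stop when all residuals are below $1/(4M\sqrt p)$, where $p$ is the number of rows. Solve the last system by least squares.

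Suppose that a matrix is negligibly close to its exact counterpart, of rank $r$. The first $r$ pivots are then at least $1/(2M\sqrt p)$. So the chosen rows have a moderate condition number, and their span is negligibly close to the exact row space. All remaining residuals are negligible, and the process stops there.

There are $O(d)$ such steps. Therefore the computed $\tilde V_k$ and $a$ are negligibly close, in the coordinates $\alpha$, to $V_k$ and $\pi_2\alpha_0$.

*The tests.* Return nothing if a step is undefined, if the $\tilde V_k$ do not form a direct decomposition of $\mathbb R^n$, or if $D(a,y)>2s$. Otherwise let $E$ be the union of roundings of the spaces $B_y\tilde V_k$ at $(a,s)$, with exponent $k$ on the $k$th space.

Compute also a rounding $B_a$ of $\mathbb R^n$ at $(a,s)$. Return the chart only if the Frobenius norm of $E^{-1}B_a$ is at most $K_1/K_0$. Whatever is returned satisfies (2).

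*The tests succeed when $\rho\ge\rho_0$.* Since $\Psi$ splits off a nonnegative quadratic form on $V_2$, we have $D_\Psi(\pi_2\alpha_0,\alpha_0)\le D_\Psi(0,\alpha_0)$. Up to negligible errors, the two sides are $D(a,y)/s$ and $D(x^*,y)/s\le1$. So $D(a,y)\le2s$.

By the two properties of a rounding, the map $z\mapsto\alpha$ and its inverse are moderate. Up to negligible errors, this map is block diagonal and linear, followed by a translation in $V_2$. Such a translation changes $\Psi$ only by an affine function. Hence $\delta$ is negligible. So is $v(x^*)$, because $x^*$ has $\alpha=0$.

Finally let $H(z)\le1$. Then $|z|$ is moderate, so the points $(2^{-l/k_j}z_j)_j$, for $l=0,\dots,d-2$, satisfy $H\le2$. Inverting a fixed Vandermonde matrix expresses each block of $z$ as a combination of these points with coefficients $O(1)$. By convexity and Proposition 5(ii), $H\le C$ at each block. The blockwise roundings now give $|z|\le CK_0$. The last test therefore succeeds with $K_1=C\sqrt nK_0^2$.

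Increasing $\rho_0$ and $C$ absorbs the factors $2^{\mathrm{poly}(n)}$. □

### 2.5. Models

For a vector $v$ with exponents $k_j$, and for $r>0$, put

$$\omega(v)=\max_j|v_j|^{k_j},\qquad|v|_r^2=\sum_jv_j^2\,r^{-2/k_j}.$$

Both are zero if $v$ has no coordinates.

**Lemma 11.** *There are bounds $K,K'\ge1$, polynomial in $n$, with the following property. Given a state $(y,s)$ and $\eta\in(0,1)$, one can compute in polynomial time a model of $\varphi=f/s$. It consists of an ellipsoid $T\ni x^*$, a convex quadratic $P$, an affine map $v$ with exponents and with $0\in v(T)$, a polynomial $g$ with $g(0)=0$ and $\nabla g(0)=0$, and numbers $r_0\in[0,1]$ and $\zeta\in[0,\eta^2r_0]$. For $x\in T$, $v=v(x)$ and $w\in v(T)$:*

(M1) *$\omega(v)\le K$, $\ 0\le g(v)\le K\omega(v)$, and $\omega(v)\le K(g(v)+r_0)$.*

(M2) *$|\varphi(x)-P(x)-g(v)|\le\zeta$ and $D_g(v,w)\ge-\zeta$.*

(M3) *$D_g(v,w)\le K'r|v-w|_r^2$ whenever $r\in[r_0,1]$, $r>0$ and $\omega(v),\omega(w)\le3Kr$.*

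*If $\log s$ is at distance $\rho\ge\mathrm{poly}(n,\log(1/\eta))$ from $\Sigma$, then*

$$r_0+\omega(v(x^*))\le e^{-\rho/C}. \tag{3}$$

**Proof.** Run the procedure of Proposition 8.

*Case 1: it returns a chart with $\delta\le(\eta^2/(2K'))^2$.* By (2), Proposition 5(i) and convexity, $x^*$ lies in $T=\{|z|\le L\}$ for some $L=CK_1>K_1$. Take $v$ and $g$ from the chart. Let $P$ be the tangent of $\varphi$ at $a$, plus $q(u)$. It is convex, because $q$ is a restriction of the quadratic part of $H$. Put $r_0=\sqrt\delta$ and $\zeta=K'\delta$.

For $K'$ large enough, (M2) follows from $\|H-q-g\|=\delta$ and the convexity of $H(0,\cdot)$.

Both $g$ and $\omega$ are multiplied by $r$ under the substitution $v_j\mapsto r^{1/k_j}v_j$. If $\omega(v)=L^d$, then $|v|>K_1$, so that $g(v)\ge H(0,v)-K'\delta\ge\frac12$. Hence $g\ge\omega/(2L^d)$ everywhere. Each monomial of weight one is bounded in absolute value by $\omega$, and $\|g\|\le C$. This gives (M1), with a bound $K$ that does not depend on $K'$.

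The same substitution reduces (M3) to the case $r=1$, where it is Taylor's theorem. Once $K$ is fixed, one polynomial $K'$ meets all the requirements.

*Case 2: otherwise.* Use coordinates $x=y+B_yv$ from a rounding of $\mathbb R^n$, with all exponents equal to $2$. Let $T=\{|v|\le K_0\}$, let $P$ be the tangent of $\varphi$ at $y$, and let $g=\varphi-P$. Put $r_0=1$ and $\zeta=0$. Then (M1)–(M3) follow from the convexity of $g$ and $\|g\|\le C$.

For $\rho$ as in the statement, Case 1 applies, and Proposition 8 gives (3). □

A model supplies lower and upper bounds for $\varphi$. For $w\in v(T)$, define the convex quadratic

$$\ell_w(x)=P(x)+g(w)+\nabla g(w)^{\mathrm T}(v(x)-w)-2\zeta.$$

By (M2), $\ell_w\le\varphi$ on $T$. For positive $r\in[r_0,1]$ and $\omega(w)\le3Kr$, we also have

$$\varphi\le U_0:=\ell_0+3\zeta+K\omega(v)\qquad\text{on }T, \tag{4}$$

$$\varphi\le U_{w,r}:=\ell_w+3\zeta+K'r|v-w|_r^2\qquad\text{on }T\cap\{\omega(v)\le3Kr\}. \tag{5}$$

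Let $I(w,r)$ be the convex hull of the sets $\{U_0\le0\}$ and $\{U_{w,r}\le0\}$, each taken within its stated domain. It is compact and has a second-order description. Since $f$ is convex, $f\le0$ on $I(w,r)$.

## 3. The algorithm

### 3.1. Statement of the algorithm

The outer scheme, which either finds a solution or shrinks the range of one slack, is in the spirit of Chubanov [8]. The inner scheme uses the distance from a fixed centre as a potential, as proximal level methods do [12]. Here the metric also changes with the scale.

Fix the parameters

$$\lambda=\frac1{12\cdot2^dK^2},\qquad K_2=\frac{2^{d+2}K}\lambda,\qquad\kappa=\frac1{4C_0K_2},$$

$$b=2+2\sqrt{3nK},\qquad K_3=2^d\bigl((K+K')b^2+3\bigr),\qquad\eta=\frac\kappa{2mK_3}.$$

These numbers and their reciprocals are polynomially bounded.

The algorithm keeps a state $(y_i,s_i)$ for each constraint, initially $(y,s_0)$ for any $y\in G$. It also keeps the best feasible point found and its value $\gamma$, initially $+\infty$.

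A *phase* begins by computing a model for each constraint and setting $\mathcal C_i=\{0\}$. It then repeats the following *round*.

**Step 1.** Put $L_i=\max_{w\in\mathcal C_i}\ell_{i,w}$. Let $\mathcal P$ be the set of $x\in G$ with $c^{\mathrm T}x\le\gamma$ and, for all $i$,

$$x\in T_i,\qquad\omega(v_i(x))\le K(2r_{0,i}-P_i(x)),\qquad L_i(x)\le0.$$

Compute

$$r_i=\min\Bigl\{1,\ \max\bigl\{r_{0,i},\ \max_{\mathcal P}(-P_i)\bigr\}\Bigr\},\qquad\sigma_i=\max_{\mathcal P}(-L_i).$$

Compute a minimizer $\hat x$ over $\mathcal P$ of $\Phi(x)=\sum_i|v_i(x)|^2_{r_i}$.

**Step 2.** If some $i$ satisfies

$$\sigma_i+\max\{0,\varphi_i(\hat x)\}\le2\kappa r_i,$$

replace $(y_i,s_i)$ by $(\hat x,\ 2C_0\kappa r_is_i)$ for one such $i$, and end the phase.

**Step 3.** Add $w_i=v_i(\hat x)$ to $\mathcal C_i$ for each $i$. Minimize $c^{\mathrm T}x$ over $G\cap\bigcap_iI_i(w_i,r_i)$. If this gives a point of value below $\gamma$, check that it satisfies all $f_i\le0$, record it, and update $\gamma$.

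The algorithm halts after a polynomial number of operations, determined below, or as soon as an operation is undefined. It outputs the last recorded point, if there is one.

### 3.2. Analysis of a phase

Once $\gamma\le c^{\mathrm T}x^*$, the goal has been reached. We therefore assume in this subsection that $\gamma>c^{\mathrm T}x^*$ throughout.

By (M1) and (M2), we then have $x^*\in\mathcal P$. On $\mathcal P$,

$$\omega(v_i)\le3Kr_i,\qquad|v_i|_{r_i}^2\le3nK. \tag{6}$$

The numbers $r_i$ are positive. Indeed, if $r_{0,i}=0$, then $\zeta_i=0$ and $P_i(x^*)\le\varphi_i(x^*)<0$. Within a phase, the sets $\mathcal P$ shrink and the $r_i$ do not increase.

**Lemma 12.** *When Step 2 replaces $(y,s)$ by $(\hat x,s')$, the new pair is a state, and*

$$s'/s\le\min\{\tfrac12,\ r_0+\omega(v(x^*))\}.$$

**Proof.** We omit the index $i$. The midpoint of $\hat x$ and $x^*$ lies in $\mathcal P$, so $\varphi\ge L\ge-\sigma$ there. Proposition 5(iii) gives $D(x^*,\hat x)/s\le2C_0\kappa r=s'/s$. Also $s'\ge\sigma s\ge-f(x^*)\ge\varepsilon$. Finally $s'/s=r/(2K_2)\le\frac12$. So the new pair is a state.

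Put $\omega^*=\omega(v(x^*))$. It remains to show that $r\le K_2(r_0+\omega^*)$. Suppose not. Then $r>r_0$, so some $x'\in\mathcal P$ has $P(x')\le-r$.

Consider $x=x^*+\lambda(x'-x^*)\in\mathcal P$. We have $P(x^*)\le\zeta$, and (6) gives $\omega(v(x))\le2^d(\omega^*+3K\lambda^2r)$. By (M1) and (M2),

$$\varphi(x)\le-\lambda r+2\zeta+2^dK\omega^*+3\cdot2^dK^2\lambda^2r.$$

The last term equals $\lambda r/4$. The two terms before it sum to at most $2^dK(r_0+\omega^*)\le\lambda r/4$. Hence $\sigma\ge-\varphi(x)\ge\lambda r/2>2\kappa r$. This contradicts the test in Step 2. □

**Lemma 13.** *A phase has at most $3mnK/\eta^2+2$ rounds.*

**Proof.** By (6), the minimum of $\Phi$ always lies in $[0,3mnK]$. We show that it grows by more than $\eta^2$ between two consecutive rounds that both reach Step 3. Suppose that it does not, and mark the quantities of the second round with $+$.

The point $\hat x$ minimizes the quadratic $\Phi$ over the convex set $\mathcal P$, which contains $\hat x^+$. Therefore

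$$\eta^2\ge\sum_i|v_i(\hat x^+)-w_i|_{r_i}^2+\sum_i\Bigl(|v_i(\hat x^+)|^2_{r_i^+}-|v_i(\hat x^+)|^2_{r_i}\Bigr), \tag{7}$$

and every summand is nonnegative.

Let $\bar x$ be the average of $m$ points of $\mathcal P^+$ attaining $\sigma_1^+,\dots,\sigma_m^+$. Then $L_i^+(\bar x)\le-\sigma_i^+/m$. For $0\le t\le\eta$ put $x_t=\hat x^++t(\bar x-\hat x^+)\in\mathcal P^+$.

Fix a constraint and omit its index. We assert that one of the two upper bounds used in the first round, call it $U$, satisfies

$$U(x_t)\le L^+(x_t)+K_3\eta^2r^+\qquad(0\le t\le\eta). \tag{8}$$

Note that $\ell_0,\ell_w\le L^+$ and $\zeta\le\eta^2r^+$.

*Case 1: $r^+\ge2^{-d}r$.* By (7) and (6), $|v(x_t)-w|_r\le b\eta$. So (8) holds for $U=U_{w,r}$.

*Case 2: $r^+<2^{-d}r$.* Now $|\cdot|^2_{r^+}\ge4|\cdot|_r^2$, so (7) gives $|v(\hat x^+)|_{r^+}\le2\eta$. By (6), $|v(x_t)|_{r^+}\le b\eta\le1$. All exponents are at least $2$, so $\omega(v(x_t))\le b^2\eta^2r^+$. Thus (8) holds for $U=U_0$.

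At $t=0$, (8) yields $\varphi(\hat x^+)\le\kappa r^+$. The second round does not end in Step 2, so $\sigma^+>\kappa r^+$. At $t=\eta$, the convexity of $L^+$ now gives

$$U(x_\eta)\le(-\eta\kappa/m+K_3\eta^2)\,r^+<0.$$

This holds for every constraint. Both $x_\eta$ and $x^*$ lie in $\mathcal P$, and hence in the domains of (4) and (5). A small move from $x_\eta$ towards $x^*$ therefore stays in the set $G\cap\bigcap_iI_i(w_i,r_i)$ of the first round.

Since $c^{\mathrm T}x_\eta\le\gamma^+$ and $c^{\mathrm T}x^*<\gamma^+$, the resulting point has value below $\gamma^+$. This contradicts Step 3 of the first round. □

### 3.3. Proof of Theorem 4

We bound the number of phases during which $\gamma>c^{\mathrm T}x^*$.

Fix a constraint. Its set $\Sigma$ divides $[\log\varepsilon,\log s_0]$ into $O(n^2)$ intervals, each of length $O(2^N)$. By Lemma 12, every update lowers $\log s$ by at least $\log2$. By Lemma 12 and (3), it lowers $\log s$ by at least $\rho/C$ whenever the distance $\rho$ to $\Sigma$ exceeds a polynomial bound $\rho_1$.

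Consider one interval. There are $O(\rho_1)$ updates that start within $\rho_1$ of its ends. Every other update in its upper half multiplies the distance from the upper end by at least $1+1/C$. Every other update in its lower half either leaves the interval or multiplies the distance from the lower end by at most $1-1/C$. So the interval accounts for $O(\rho_1+N)$ updates.

There are thus $O(mn^2(\rho_1+N))$ phases. By Lemmas 11 and 13, each takes polynomially many operations and oracle calls, all of the stated form. Give the algorithm a time limit above this total. Then it reaches $\gamma\le c^{\mathrm T}x^*$, and its output is as required. □

On an infeasible program the algorithm still halts in polynomial time. Because of the check in Step 3, any point it outputs lies in $G$ and violates the original polynomial constraints by at most $1/R$.

## 4. On the complexity of convex polynomial programming

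### 4.1. Two consequences of exact duality

We use the following results of Ramana [15, Theorems 6 and 19].

(R1) Every semidefinite system $\mathcal S$ has an explicit semidefinite system $\mathcal S^\perp$ such that exactly one of the two is feasible.

(R2) For every semidefinite program, combine the primal constraints, the constraints of the extended dual, and the equality of the two objectives. The solutions of this system project exactly onto the optimal solutions of the program.

Both systems have polynomial size, and their coefficients are affine functions of the data.

An exact dual within second-order cones was obtained by Hu [11]. We include a short proof of the form needed here.

**Lemma 14.** *For second-order data, the systems in* (R1) *and* (R2) *can be taken to be second-order.*

**Proof.** We may assume that all blocks have order two. Ramana's auxiliary matrices satisfy $U_i\succeq W_iW_i^{\mathrm T}$ and homogeneous linear equations in $U_i+W_{i-1}$, with $W_0=0$. Only the last $W_i$ enters the remaining constraints. Passing to diagonal blocks preserves all his constraints, so all matrix variables may be taken block diagonal.

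Let $J$ be the rotation of the plane by a right angle. In each block, replace $U\succeq WW^{\mathrm T}$ by

$$W=Z+Z'J,\qquad-U\preceq Z\preceq U,\qquad-U\preceq Z'\preceq U,$$

with $Z,Z'$ symmetric.

Both conditions imply $U\succeq0$ and $\operatorname{range}W\subseteq\operatorname{range}U$. Conversely, these two properties imply either condition once $U$ is multiplied by a large number. For the new condition this is clear if $U$ is zero or invertible. If $U=uu^{\mathrm T}$, write $W=uw^{\mathrm T}$ and expand $w$ in the basis $u,J^{\mathrm T}u$.

Each pair $(U_i,W_{i-1})$ may be scaled by a positive number without affecting the linear equations. Doing this for decreasing $i$ converts a solution of either system into a solution of the other, with the same last $W_i$. □

### 4.2. A conic computation as one system

Tarasov and Vyalyi [19] simulated arithmetic circuits by semidefinite programs. Exact duality allows comparisons and oracle calls to be simulated as well.

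**Proposition 15.** *Suppose that a conic machine with rational constants runs in polynomial time on rational inputs, and accepts or rejects. From the input one can construct, in polynomial Turing time, two rational semidefinite systems. For one valid choice of oracle answers, the first is feasible exactly when the machine accepts, and the second exactly when it rejects. If all oracle calls are second-order, so are both systems.*

**Proof.** We use circuits with two kinds of gates. Each gate is given a semidefinite system $\mathcal S$ whose coefficients are rational affine functions of earlier outputs.

- A *test gate* outputs $1$ if $\mathcal S$ is feasible, and $0$ otherwise.
- A *solution gate* outputs the solution of $\mathcal S$ of least norm. It is used only on feasible systems.

Sums and products are solution gates; for instance, $a_1a_2$ is obtained from the system $w=a_1$, $z=a_2w$. Comparisons are test gates. A system that may be infeasible is first tested, and its coefficients are then multiplied by the result. This handles division and, by (R2), oracle calls. The usual unrolling of a machine into a uniform circuit [6] now gives a circuit of polynomial size with these gates.

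Each gate has a feasible system $\mathcal A$, with coefficients affine in earlier outputs, that determines its outputs. More precisely, for each output $a$ there are two variables that equal $a$ and $a^2$ in every solution of $\mathcal A$.

For a solution gate, apply (R2) to the program $\min\{\sum_jt_j\mid z\text{ solves }\mathcal S,\ t_j\ge z_j^2\}$.

For a test gate, take a variable $\beta\in[0,1]$. Multiply the constant terms of $\mathcal S$ by $\beta$, and those of $\mathcal S^\perp$ by $1-\beta$. If $\beta>0$, then $\mathcal S$ is feasible, and if $\beta<1$, then $\mathcal S^\perp$ is feasible. By (R1), $\beta$ must be the output bit, and this value is feasible. Also $\beta^2=\beta$.

Next multiply the constant terms of each $\mathcal A$ by a new variable $\tau\ge1$, one for each gate. For each output $a$, the variables of its gate then form a matrix

$$M_a=\tau\begin{pmatrix}1&a\\a&a^2\end{pmatrix}.$$

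The only nonlinear terms left are products $aw$ of an earlier output $a$ and a variable $w$. Replace each by the entry $Z_{12}$ of a new symmetric matrix with

$$Z_{11}=w,\qquad-M_a\preceq Z\preceq M_a.$$

Since $M_a$ has rank one, these conditions force $Z_{12}=aw$. They can be met whenever $|w|$ is at most the variable $\tau$ of the gate that produced $a$.

The union of all these constraints is a rational semidefinite system of polynomial size. By induction over the gates, every solution carries the correct outputs. A solution exists: choose the variables $\tau$ sufficiently large, from the last gate back to the first.

Finally, require the variable holding the scaled output bit to be at least $1$, or at most $0$. This gives the two systems. The last assertion follows from Lemma 14. □

### 4.3. Proof of Theorem 3

We need a standard consequence of the degree and bit-size bounds for quantifier elimination [4], combined with Cauchy's bound on roots.

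(B) Suppose that a subset of $\mathbb R$ is defined by a formula of length $L$, with rational coefficients, bounded degree and a bounded number of quantifier blocks. Then each of its nonzero boundary points has absolute value strictly between $2^{-2^{p(L)}}$ and $2^{2^{p(L)}}$, for a fixed polynomial $p$.

The condition $Q(x)\succeq0$ is written as $\exists Y:Q(x)=YY^{\mathrm T}$. The numbers $2^{\pm2^j}$ are both defined and computed by $j$ squarings. So (B) may be applied any bounded number of times in succession, with polynomial $j$.

By Proposition 15, it suffices to decide each question on a conic machine in polynomial time, correctly for every valid choice of oracle answers.

*Feasibility.* Apply (B) to $\{t\mid\exists\text{ feasible }x,\ |x|^2\le t\}$. This gives a radius $R_1$ such that a feasible program has a feasible point in $G_1=G\cap\{|x|\le R_1\}$.

The set $\{t\mid\exists x\in G_1,\ f_i(x)\le t\ \forall i\}$ is empty or a closed half-line. By (B), there is $R=2^{2^N}$, with $N$ polynomial, such that this set contains $0$ whenever it contains $1/R$. Take $R$ larger than $R_1$ and than all coefficients.

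Run the algorithm of Theorem 4 on $G_1$, and accept if it outputs a point. By Theorem 4 and the remark after its proof, this decides feasibility. Parts (i) and (ii) follow. The procedure also applies when the data contain numbers $2^{\pm2^j}$ with polynomial $j$.

*Boundedness and optimality.* Let $\mu$ be the infimum of (CP). By (B) there is a bound $M$ such that $|\mu|<M$ whenever $\mu$ is finite. The program is unbounded exactly when it remains feasible with $c^{\mathrm T}x\le-M$ added.

For a rational feasible point $\bar x$, (B) gives $\beta>0$ such that $c^{\mathrm T}\bar x-\mu$ is either zero or larger than $\beta$. So $\bar x$ is optimal exactly when adding $c^{\mathrm T}x\le c^{\mathrm T}\bar x-\beta$ makes the program infeasible.

*Attainment.* Use (B) to make the following choices in turn.

1. Choose a ball about the origin that contains a feasible point, and contains an optimal point if there is one. Let $\mu_1$ be the optimum within it.
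2. Choose $\beta>0$ such that $\mu_1-\mu$ is zero or at least $3\beta$.
3. Choose a larger ball whose optimum $\mu_2$ satisfies $\mu_2\le\mu+\beta$.
4. Choose $R$ so that relaxing all $f_i$ by $1/R$ lowers each of $\mu_1,\mu_2$ by less than $\beta$. By compactness, the relaxations that lower $\mu_j$ by at least $\beta$ form a closed set of positive numbers, so (B) applies.

Theorem 4 gives values $\tilde\mu_j\in(\mu_j-\beta,\mu_j]$. If the optimum is attained, then $\mu_1=\mu_2$, and so $\tilde\mu_1-\tilde\mu_2<\beta$. Otherwise $\mu_1-\mu_2\ge2\beta$, and so $\tilde\mu_1-\tilde\mu_2>\beta$. This proves (iii).

If $Q$ is absent or second-order, all the oracle calls above are second-order. This proves (iv). □

**Corollary 16.** *For every fixed $d$, $\mathrm{CPFP}_d$ and* SDFP *are equivalent under polynomial many-one reductions. Likewise, $\mathrm{CPFP}_d$ with second-order $Q$ is equivalent to second-order cone feasibility.*

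In particular, a polynomial algorithm or polynomial size certificates for SDFP would give the same for convex polynomial systems of every fixed degree. Any hardness result for such systems would apply to SDFP.

## 5. Concluding remarks

Our results do not settle the complexity of SDFP itself. They show that convex polynomial constraints of fixed degree add no further difficulty.

The system $\mathcal Y$ is not a semidefinite representation of the feasible set. It encodes a computation, and its size depends on the bit length of the data. We therefore obtain no reduction for arbitrary real data in the Blum–Shub–Smale model.

The degree of our polynomial bounds grows with $d$. It remains open whether Theorem 3 holds when $d$ is part of the input and is given in unary.

Convexity on the whole space is used throughout Section 2. It is what allows the centre of the higher-order part of a constraint to be computed from that constraint alone. For hyperbolicity cones, and for general convex semialgebraic sets, there need not be such a centre. Whether their feasibility problems are semidefinite reducible is a natural next question.
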